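\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{restated}[1][]{\par\medskip\noindent\textbf{#1 (restated).}\itshape}{\par\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\MPO}{\mathrm{MPO}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\poly}{\operatorname{poly}}

\title{A Short Proof of Polynomial-Bond Approximation for\\
Matrix Product Operator (MPO) Born Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
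\maketitle

\begin{abstract}
Matrix product operator Born machines (MPO-BMs) describe a probability
density by a tensor network on a chain. Li, Tao, Cong, Xu and Zhao proved
a KL guarantee for MPO-BMs of polynomial bond dimension when the target
satisfies a log-Sobolev inequality and its induced Hamiltonian is local
and gapped. Their proof invokes the area law for maximally mixed ground
states. We give a short, self-contained proof of the same theorem,
allowing frustration and arbitrary ground-space degeneracy. A recursion
on the Dyson series replaces the truncation of the Hamiltonian and its
robustness theorem. One lemma on matrix norms replaces the
information-theoretic treatment of degeneracy. At inverse-polynomial
accuracy in $D$ variables, the proof gives bond dimension $D^{2+o(1)}$.
\end{abstract}

\section{Introduction}

Born machines built from tensor networks are probabilistic models whose
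normalization and marginals can be computed by contraction
\citep{han2018,glasser2019}. The cost of contraction is governed by the
bond dimension, so it matters which targets can be approximated while
the bond dimension stays polynomial.

For MPO Born machines, \citet{li2026} gave a sufficient condition.
Score-based variational inference attaches a Hamiltonian $H$ to the
target. If $H$ is a gapped local Hamiltonian on a chain and the target
satisfies a log-Sobolev inequality, then a polynomial-bond model achieves
KL error at most $\epsilon$ plus a term proportional to the ground energy
of $H$.

Their argument is a brief reduction to Corollary~2.9 of \citet{afj},
and the difficulty lies in that corollary. Its proof has three layers.
The first is the approximate ground-space projector of \citet{aklv},
which requires truncating $H$, proving that the ground space and the gap
survive, and bounding a Schmidt rank by multivariate polynomial
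interpolation. The second bounds the smoothed max-mutual information of
the maximally mixed ground state, by an iteration that uses flat
extensions of states. The third turns this bound into a purification
that can be compressed at every cut. This raises two questions.
(i) Does the Hamiltonian have to be truncated?
(ii) Does degeneracy call for information theory?

The answer to both is no. We apply a Chebyshev polynomial to an
exponential of $H$, which is already bounded and has the exact ground
space as its top eigenspace. This approximates the ground-space projector
$P$ in spectral norm. A lemma valid for every bipartite matrix then gives
an approximation $X$ of $P$ in relative Frobenius norm, and the
normalized matrix $XX^\top$ is the model. Our contributions are the
following.
\begin{itemize}
\item We prove the polynomial-bond theorem of \citet{li2026} under its
original hypotheses, from textbook facts and with no appeal to an area
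law.
\item We replace the three layers above by three short lemmas
(Lemmas~\ref{lem:heat}--\ref{lem:norms}), which also give an explicit
bond dimension.
\item We record brief proofs of the other two theorems of that paper, on
finite queries and on hardness. The main proof does not depend on them.
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.}
All matrices are real. The trace, Frobenius and spectral norms are
$\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A density operator is
a matrix $\rho\succeq0$ with $\tr\rho=1$. The KL divergence is
$\KL(q\Vert p)=\int q\log(q/p)\,dx$.

\subsection{Matrix Product Operators and Cuts}

On a chain of sites, \emph{cut $j$} separates sites $1,\dots,j$ from the
rest. The \emph{Schmidt rank} of a matrix $X$ at a cut is the least
number of terms in an expansion $X=\sum_aA_a\otimes B_a$ across it.
We write $\MPO(R)$ for the matrix product operators on
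$(\R^K)^{\otimes D}$ of bond dimension at most $R$. These are exactly the
matrices of Schmidt rank at most $R$ at every cut
\citep[Theorem~2.1]{oseledets2011}. In particular, $X\in\MPO(R)$ implies
$XX^\top\in\MPO(R^2)$.

For a linear space $\V$ of matrices on the left side of a cut, put
\[
 [X]_\V:=\min\Bigl\{\|X-Y\|_\infty:\
 Y=\sum\nolimits_aA_a\otimes B_a\text{ with every }A_a\in\V\Bigr\}.
\]
This is a seminorm in $X$, and $[X]_\V\le\|X\|_\infty$.

\subsection{MPO Born Machines and the Induced Hamiltonian}

Let $\phi:\R\to\R^K$ be $C^1$ with $\int\phi\phi^\top=I$, and let
$\Phi(x)=\phi(x_1)\otimes\dots\otimes\phi(x_D)$. A density operator
$\rho$ defines the probability density
$q_\rho(x)=\Phi(x)^\top\rho\,\Phi(x)$. It is an MPO-BM of bond dimension
at most $R$ if $\rho\in\MPO(R)$.

The target $p$ is a strictly positive $C^1$ density on $\R^D$. As in
\citet{cai2024} and \citet{li2026}, the \emph{induced Hamiltonian} is the
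symmetric matrix $H$ given by
\begin{equation}\label{eq:H}
 \theta^\top H\theta=\int\bigl|2\nabla\psi_\theta
 -\psi_\theta\nabla\log p\bigr|^2dx,
 \qquad\psi_\theta:=\theta^\top\Phi,
\end{equation}
where the integrals are assumed finite. Its least eigenvalue is
$\lambda_{\min}$, the projector onto the corresponding eigenspace is $P$,
and $r:=\tr P$. The target satisfies $LSI(c)$ if
\[
 \int f^2\log(f^2)\,p\,dx\le\frac2c\int|\nabla f|^2p\,dx
\]
for every $f$ in the weighted Sobolev space $H^1(p)$ with
$\int f^2p\,dx=1$. The following observation of \citet{li2026} is
reproved in Appendix~\ref{app:energy}.

\begin{lemma}[\textbf{Energy controls KL}]\label{lem:energy}
If $p$ satisfies $LSI(c)$, then
$\KL(q_\rho\Vert p)\le\tr(\rho H)/(2c)$ for every density operator $\rho$.
\end{lemma}

\begin{definition}[\textbf{Gapped chain}]\label{def:chain}
A matrix $H$ on $(\R^K)^{\otimes D}$ is a gapped chain if
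$H=\sum_{j=1}^Dh_j$, where $h_j$ is symmetric, acts within sites
$j,\dots,j+w-1$ and has $\|h_j\|_\infty\le J$, and if $H$ has no
eigenvalue in $(\lambda_{\min},\lambda_{\min}+\gamma_0)$. The positive
constants $K,w,J,\gamma_0$ do not depend on $D$.
\end{definition}

This is the hypothesis of \citet{li2026}, with the interactions collected
by their leftmost site. It places no restriction on $r$.

\section{Main Results}

We state the approximation theorem, then the three lemmas behind it, and
finally the two companion results.

\subsection{Polynomial-Bond Approximation}

\begin{theorem}[\textbf{Polynomial-bond approximation}; \citealp{li2026}]
\label{thm:main}
Suppose that $p$ satisfies $LSI(c)$ with $c^{-1}\le\poly(D)$ and that its
induced Hamiltonian is a gapped chain. For every $\epsilon>0$ there is a
density operator $\rho\in\MPO(R)$ with $R\le\poly(D,\epsilon^{-1})$ and
\[
 \KL(q_\rho\Vert p)\le\epsilon+\frac{\lambda_{\min}}{2c}.
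\]
\end{theorem}

By Lemma~\ref{lem:energy}, it is enough to approximate the maximally
mixed ground state $P/r$. This is the step that \citet{li2026} take from
\citet{afj}. We prove it in the following form.

\begin{theorem}[\textbf{The maximally mixed ground state}]\label{thm:ground}
Let $H$ be a gapped chain, $0<\xi\le1$ and $L=\log_2(4D/\xi)$. There is a
density operator $\rho\in\MPO(R)$ with
\[
 \|\rho-P/r\|_1\le\xi,\qquad R\le D^2\exp\bigl(O(L^{2/3}\log L)\bigr),
\]
where the implied constant depends only on $K,w,J,\gamma_0$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:assembly}.

\subsection{From Imaginary Time to the Ground Space}

\paragraph{Normal form.}
Merge the sites into blocks of $w$. This leaves $n\le D$ sites of
dimension at most $d:=K^w$, and we may assume $n\ge2$. Now $H$ is a sum
of $n-1$ nearest-neighbor terms of norm at most $2wJ$. Write the $i$th
term as $2wJ(I-2v_i)$. Then, for a scalar $\kappa$,
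\begin{equation}\label{eq:normal}
 G:=\frac{H-\lambda_{\min}I}{4wJ}=\kappa I-\sum_{i=1}^{n-1}v_i\succeq0,
 \qquad0\preceq v_i\preceq I,
\end{equation}
and $v_i$ acts on sites $i,i+1$. The kernel of $G$ is the range of $P$,
and its other eigenvalues are at least
$\gamma:=\min\{1,\gamma_0/(4wJ)\}$.

\begin{lemma}[\textbf{Short imaginary times}]\label{lem:heat}
For every cut $j$ of the merged chain and every integer $s\ge1$, there is
a space $\V$ of dimension at most $(s\log_24n)^{Cs}$, with $C=C(d)$, such
that
\[
 [e^{-\tau G}]_\V\le3e^{-3s^2}\qquad\text{for all }\tau\in[0,s].
\]
\end{lemma}

The idea is to expand in the bond $v_j$. Terms that use it fewer than
$6s$ times are close to having their left factors in a small space. The
other terms have total weight at most $e^{-3s}$, and in those we expand
in the next bond to the left. After $s$ bonds, the weight that remains is
at most $e^{-3s^2}$. The proof is in Appendix~\ref{app:heat}.

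\begin{lemma}[\textbf{The ground-space projector}]\label{lem:cheb}
The same space satisfies $[P]_\V\le4\cdot2^{-\sqrt\gamma\,s^{3/2}}$.
\end{lemma}

Here the error in Lemma~\ref{lem:heat} absorbs the coefficients of a
Chebyshev polynomial of degree $s^2$ in $e^{-G/s}$
(Appendix~\ref{app:cheb}). This is the only use of the gap.

A bound in spectral norm does not yet give a state, because a small error
on exponentially many excited states can outweigh $P$. The next lemma
removes this obstacle.

\begin{lemma}[\textbf{From spectral to Frobenius norm}]\label{lem:norms}
Let $X$ be a matrix on $\R^N\otimes\R^{N'}$, with $N\le2^g$ for an
integer $g\ge1$. Let $\V$ be a space of $N\times N$ matrices of dimension
$b\ge1$. There is a matrix $Y$ of Schmidt rank at most $bg$ with
\[
 \|X-Y\|_2^2\le16\,b^4g^2\,\|X\|_1\,[X]_\V.
\]
\end{lemma}

The proof (Appendix~\ref{app:norms}) builds a linear map of low rank that
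fixes $\V$ and is bounded in both the trace and the spectral norm. It
then applies $\|Z\|_2^2\le\|Z\|_1\|Z\|_\infty$.

\begin{remark}[\textbf{Why degeneracy costs nothing}]
A projector has $\|P\|_1=\|P\|_2^2=r$, so $r$ cancels from the relative
error. That error is small because $\log b$ is roughly $s\log s$, whereas
$\log(1/[P]_\V)$ grows at least like $s^{3/2}$.
\end{remark}

\subsection{Finite Queries and Worst-Case Hardness}

The remaining two theorems of \citet{li2026} are covered by the next two
statements, proved in Appendix~\ref{app:companions}.

In their sampling model, $H=\sum_{j=1}^DA_j$. Each $A_j$ is the mean of a
random symmetric matrix that acts on at most $w'$ fixed sites, has norm
at most $J'$, and costs one score query. Form $\bar H$ from the empirical
means of $m$ independent samples per term. Let $\bar\rho=\bar P/r$, where
$\bar P$ projects onto $r$ lowest eigenvectors of $\bar H$. Let
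$\gamma_D$ be the gap of $H$, and let
$\Lambda=\|H-\lambda_{\min}I\|_\infty$, assumed positive.

\begin{corollary}[\textbf{Finite queries}]\label{cor:queries}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\delta<1$,
\[
 \eta=\min\Bigl\{\frac12,\frac{\gamma_D}4,
 \frac{\gamma_Dc\epsilon}{c\epsilon+2\Lambda}\Bigr\},
 \qquad m\ge\frac{32J'^2D^2}{\eta^2}\log\frac{2DK^{w'}}\delta.
\]
There is a density operator $\rho\in\MPO(\poly(D,\epsilon^{-1}))$, not
depending on the samples, such that the following holds with probability
at least $1-\delta$. Both $\rho$ and $\bar\rho$ are within
$c\epsilon/\Lambda$ of $P/r$ in trace norm, and both of their densities
have KL divergence from $p$ at most $\lambda_{\min}/(2c)+\epsilon/2$.
\end{corollary}

For hardness, the input is an efficiently evaluable continuous
$\tilde p\ge0$ with $0<\int\tilde p<\infty$, and the target
$p=\tilde p/\int\tilde p$ may vanish. A model has \emph{tractable
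marginals} if the probability that given coordinates lie in given
rational intervals can be computed to prescribed accuracy in polynomial
time.

\begin{proposition}[\textbf{Hardness}]\label{prop:hard}
For every fixed $\epsilon>0$, it is NP-hard to construct from $\tilde p$
a model $q$ with tractable marginals and $\KL(q\Vert p)<\epsilon$.
\end{proposition}

\section{Related Work}

\paragraph{Born machines and variational inference.}
The Hamiltonian \eqref{eq:H} comes from EigenVI \citep{cai2024}, which
\citet{cong2026} extended to mixed states. Theorem~\ref{thm:main}, its
reduction to a ground-state problem, and the sampling argument for
Corollary~\ref{cor:queries} are due to \citet{li2026}. They also proved
Proposition~\ref{prop:hard} for $\epsilon<1/8$, following
\citet{leland2025}. Our reduction is a reweighted form of theirs.

\paragraph{Area laws.}
\citet{hastings2007} proved the one-dimensional area law for a unique
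ground state. The closest earlier work is \citet{afj}, which contains
Theorem~\ref{thm:ground} with $R=\poly(D/\xi)$. We keep two ideas of
\citet{alv} and \citet{aklv}: the Chebyshev filter, and cutting each term
of an expansion at a bond that it seldom uses. Exponentials of parts of
the Hamiltonian appear in the soft truncation of \citet{alvv}, who treat
polynomial degeneracy. The passage from single cuts to a whole chain is
the standard one \citep{verstraete2006,oseledets2011}. The recent
two-dimensional results of \citet{openai2026} assume a unique ground
state.

\paragraph{Imaginary time and interpolation.}
\citet{kuwahara2021} bound the approximate Schmidt rank of imaginary-time
evolution, and \citet{mackay2026} study low-rank compression of quantum
dynamics. A Dyson expansion in boundary couplings, combined with
piecewise Taylor polynomials, is used for Hamiltonian learning in the
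preprint \emph{Optimal learning of quantum spin chains at any
temperature} (arXiv:2612.29316). The norms in the proof of
Lemma~\ref{lem:norms} are Peetre's $K$-functional. The telescoping sum
there is a linear version of the fundamental lemma of real interpolation
\citep[Section~3.3]{bergh1976}.

\section{Discussion and Conclusion}

\paragraph{The size of the bond.}
When $\epsilon^{-1}$ and $c^{-1}$ are polynomial in $D$, the proof gives
$R\le D^{2+o(1)}$. The factor $D^2$ is the square of the number of scales
in Lemma~\ref{lem:norms}. We have not optimized the dependence on the
gap.

\paragraph{What is unchanged.}
As in \citet{li2026}, the theorem asserts existence and supplies no
efficient training algorithm. The term $\lambda_{\min}/(2c)$ is set by
the target and the features, and it remains in the bound.

\paragraph{Conclusion.}
The polynomial-bond guarantee follows from three separate facts. Locality
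makes short imaginary-time evolution compressible to high precision. The
gap carries this over to the ground-space projector. Interpolation
between two matrix norms turns the result into a state.

\appendix

\section{From Energy to KL Divergence}\label{app:energy}

\begin{restated}[Lemma~\ref{lem:energy}]
Under $LSI(c)$, every density operator satisfies
$\KL(q_\rho\Vert p)\le\tr(\rho H)/(2c)$.
\end{restated}

\begin{proof}
For a unit vector $\theta$, the $C^1$ function $f=\psi_\theta/\sqrt p$
has $\int f^2p=1$ and $4\int|\nabla f|^2p=\theta^\top H\theta$. So
$f\in H^1(p)$, and $LSI(c)$ reads
$\KL(\psi_\theta^2\Vert p)\le\theta^\top H\theta/(2c)$. Average over the
spectral decomposition of $\rho$ and use the convexity of
$\KL(\,\cdot\,\Vert p)$.
\end{proof}

\section{The Representation Guarantee}

\subsection{Short imaginary times}\label{app:heat}

\begin{restated}[Lemma~\ref{lem:heat}]
At cut $j$, some space $\V$ of dimension at most $(s\log_24n)^{Cs}$
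satisfies $[e^{-\tau G}]_\V\le3e^{-3s^2}$ for all $\tau\in[0,s]$.
\end{restated}

\begin{proof}
If $j\le s$, take all matrices on sites $1,\dots,j$. Otherwise put $k=6s$
and $m=10s^2$.

\medskip\noindent\emph{Step 1: exponentials lie near a small space of
functions.}
For $x\in[0,n]$, let $y$ be the least of $1,2,4,\dots$ with $y\ge x$.
Then $0\le y-x\le(y+1)/2$. For $t\ge0$, let $f_t(x)$ be the sum of the
first $m$ terms of
\[
 e^{-tx}=\sum_{a\ge0}e^{-ty}\,\frac{t^a(y-x)^a}{a!}.
\]
All terms are nonnegative, and those omitted sum to at most
$2^{-m}e^{-ty}e^{t(y+1)}$. Hence
\begin{equation}\label{eq:scalar}
 0\le f_t(x)\le e^{-tx}\le f_t(x)+2^{-m}e^t.
\end{equation}
Each $f_t$ is a polynomial of degree less than $m$ on each interval where
$y$ is constant. So all the $f_t$ lie in one space of dimension at most
$m\log_24n$.

\medskip\noindent\emph{Step 2: expand one bond at a time.}
For $j-s<i\le j+1$, let $G_i=G+v_i+\dots+v_j\succeq0$. This is $G$ with
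bonds $i,\dots,j$ deleted, and $G_{j+1}=G$. Fix $\tau\in[0,s]$. Disjoint
finite sets $\omega_i,\dots,\omega_j\subset[0,\tau]$ divide $[0,\tau]$
into intervals. Let $W_i=W_i(\omega_i,\dots,\omega_j)$ be the
time-ordered product with a factor $v_l$ for each point of $\omega_l$ and
a factor $e^{-tG_i}$ for each interval of length $t$. Then
$\|W_i\|_\infty\le1$ and $W_{j+1}=e^{-\tau G}$.

Since $G_{i+1}=G_i-v_i$, the Dyson series reads
\[
 e^{-tG_{i+1}}=\sum_{a\ge0}\int_{0<u_1<\dots<u_a<t}
 e^{-(t-u_a)G_i}\,v_i\cdots v_i\,e^{-(u_2-u_1)G_i}\,v_i\,e^{-u_1G_i}\,du.
\]
Applying it on every interval of $W_{i+1}$ gives
\begin{equation}\label{eq:dyson}
 W_{i+1}=\int W_i\,d\omega_i,
\end{equation}
where $d\omega$ is Lebesgue measure on increasing $a$-tuples in
$[0,\tau]$, summed over $a\ge0$. The total mass is $e^\tau\le e^s$. The
sets with $|\omega|\ge k$ have mass
$\sum_{a\ge k}\tau^a/a!\le e^{e\tau-k}\le e^{-3s}$.

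\medskip\noindent\emph{Step 3: terms with few insertions.}
Let $j-s<i\le j$. No term of $G_i$ crosses cut $i$, so
$G_i=A\otimes I+I\otimes B$ across it. Shift a constant between $A$ and
$B$ so that the least eigenvalue of $A$ is $0$. Then $B\succeq0$, and the
spectrum of $A$ lies in $[0,n]$ by \eqref{eq:normal}.

Suppose $|\omega_i|=a<k$, and let $t_0,\dots,t_a$ be the lengths of the
intervals cut out by $\omega_i$ alone. The $v_l$ with $l>i$ act to the
right of cut $i$, so
\[
 W_i=(e^{-t_aA}\otimes B_a)\,v_i\cdots v_i\,(e^{-t_0A}\otimes B_0)
\]
for some matrices $B_0,\dots,B_a$ of spectral norm at most $1$. Replace
each $e^{-tA}$ by $f_t(A)$. By \eqref{eq:scalar}, this changes $W_i$ by
at most $k2^{-m}e^s$ in spectral norm. Now expand each $v_i$ in the
matrix units of site $i$. The left factors at cut $i$ become products
\[
 f_{t_a}(A)\,E_a\cdots E_1\,f_{t_0}(A),\qquad a<k,
\]
with matrix units $E_1,\dots,E_a$. By Step~1, all such products lie in a
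space of dimension at most $k(d^2m\log_24n)^k$ that depends on neither
$\tau$ nor the $\omega$'s. Tensor this space with all matrices on sites
$i+1,\dots,j$, and let $\V$ be the sum of the results over the $s$ values
of $i$. Then
\[
 \dim\V\le s\,d^{2s}\,k\,(d^2m\log_24n)^k\le(s\log_24n)^{Cs},
\]
and $[W_i]_\V\le k2^{-m}e^s$ whenever $|\omega_i|<k$.

\medskip\noindent\emph{Step 4: the recursion.}
Let $\delta_i$ be the supremum of $[W_i]_\V$ over
$\omega_i,\dots,\omega_j$. Splitting \eqref{eq:dyson} according to
whether $|\omega_i|\ge k$ gives
\[
 \delta_{i+1}\le e^{-3s}\delta_i+6s\,2^{-10s^2}e^{2s}
 \le e^{-3s}\delta_i+e^{-3s^2},
\]
where we used $6s\le e^{1.8s}$ and $2^{10}>e^{6.8}$. Start from
$\delta_{j-s+1}\le1$ and apply this $s$ times. The result is
$[e^{-\tau G}]_\V=\delta_{j+1}\le3e^{-3s^2}$.
\end{proof}

\subsection{The ground-space projector}\label{app:cheb}

\begin{restated}[Lemma~\ref{lem:cheb}]
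The space of Lemma~\ref{lem:heat} satisfies
$[P]_\V\le4\cdot2^{-\sqrt\gamma\,s^{3/2}}$.
\end{restated}

\begin{proof}
Let $T$ be the Chebyshev polynomial of degree $s^2$. Put
$\alpha=1+\gamma/s\le2$ and $Z=T(\alpha e^{-G/s})$. The matrix
$\alpha e^{-G/s}$ equals $\alpha$ on the range of $P$. Its other
eigenvalues lie in $[0,1]$, where $|T|\le1$. Thus
$\|Z-T(\alpha)P\|_\infty\le1$.

By the recurrence $T_{a+1}=2xT_a-T_{a-1}$, the absolute values of the
coefficients of $T$ sum to at most $3^{s^2}$. So $Z$ is a combination of
matrices $e^{-\tau G}$ with $\tau\in[0,s]$, whose coefficients have
absolute sum at most $6^{s^2}$. Lemma~\ref{lem:heat} gives
$[Z]_\V\le3(6/e^3)^{s^2}\le1$, and hence $[P]_\V\le2/T(\alpha)$. Finally,
since $1+x\ge2^x$ on $[0,1]$,
\[
 2T(\alpha)\ge\bigl(\alpha+\sqrt{\alpha^2-1}\bigr)^{s^2}
 \ge\bigl(1+\sqrt{\gamma/s}\bigr)^{s^2}\ge2^{\sqrt\gamma\,s^{3/2}}.
 \qedhere
\]
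\end{proof}

\subsection{From spectral to Frobenius norm}\label{app:norms}

We use Auerbach's lemma: a finite-dimensional normed space has a basis of
unit vectors whose coordinate functionals have norm one. (Choose unit
vectors of maximal determinant and apply Cramer's rule.)

\begin{restated}[Lemma~\ref{lem:norms}]
If $N\le2^g$ and $\dim\V=b$, then some $Y$ of Schmidt rank at most $bg$
satisfies $\|X-Y\|_2^2\le16b^4g^2\|X\|_1[X]_\V$.
\end{restated}

\begin{proof}
\emph{Step 1: split $\V$ linearly at each scale.}
For $k=0,\dots,g$, define a norm on $N\times N$ matrices by
\[
 |A|_k=\min_{A'}\bigl(\|A-A'\|_1+2^k\|A'\|_\infty\bigr).
\]
Clearly $|A|_k\le\min\{\|A\|_1,2^k\|A\|_\infty\}$ and
$|A|_{k+1}\le2|A|_k$. Because
$\|\cdot\|_\infty\le\|\cdot\|_1\le2^g\|\cdot\|_\infty$, we may take the
minimizer to be $A'=A$ when $k=0$ and $A'=0$ when $k=g$.

Choose an Auerbach basis $E_{k1},\dots,E_{kb}$ of $(\V,|\cdot|_k)$. By
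Hahn--Banach, its coordinate functionals extend to functionals
$A\mapsto\tr(F_{ki}A)$ bounded by $|A|_k$ on all matrices. By duality,
\begin{equation}\label{eq:F}
 \|F_{ki}\|_\infty\le1,\qquad\|F_{ki}\|_1\le2^k.
\end{equation}
Let $S_k$ be the linear map on $\V$ that sends each $E_{ki}$ to its
minimizer $E_{ki}'$ at scale $k$. Then $S_0=\mathrm{id}$ and $S_g=0$.
Expanding $A\in\V$ in the basis gives
\[
 \|A-S_kA\|_1+2^k\|S_kA\|_\infty\le b\,|A|_k.
\]
For $k<g$, put $M_{ki}=(S_k-S_{k+1})E_{ki}$. Apply the last inequality to
$E_{ki}$ at scales $k$ and $k+1$, where its right side is at most $b$ and
$2b$. This yields
\begin{equation}\label{eq:M}
 \|M_{ki}\|_1\le3b,\qquad\|M_{ki}\|_\infty\le3b\,2^{-k}.
\end{equation}

\medskip\noindent\emph{Step 2: sum over the scales.}
Every $A\in\V$ satisfies
\[
 A=\sum_{k<g}(S_k-S_{k+1})A=\sum_{k<g}\sum_{i\le b}\tr(F_{ki}A)\,M_{ki}.
\]
Therefore the linear map
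\[
 \mathcal T(Z)=\sum_{k<g}\sum_{i\le b}
 M_{ki}\otimes\tr_{\mathrm{left}}\bigl((F_{ki}\otimes I)Z\bigr)
\]
fixes every matrix whose left factors lie in $\V$. Its values have
Schmidt rank at most $bg$.

Pairing $\tr_{\mathrm{left}}((F\otimes I)Z)$ with a matrix $B$ gives
$\tr((F\otimes B)Z)$. By H\"older's inequality, this partial trace
therefore has trace norm at most $\|F\|_\infty\|Z\|_1$ and spectral norm
at most $\|F\|_1\|Z\|_\infty$. By \eqref{eq:F} and \eqref{eq:M}, each of
the $bg$ summands of $\mathcal T$ increases either norm by a factor of at
most $3b$. So $\mathrm{id}-\mathcal T$ increases either norm by a factor
of at most $4b^2g$.

Put $Y=\mathcal T(X)$, and let $X_0$ attain the minimum defining
$[X]_\V$. Then
$X-Y=(\mathrm{id}-\mathcal T)X=(\mathrm{id}-\mathcal T)(X-X_0)$, and so
\[
 \|X-Y\|_2^2\le\|X-Y\|_1\,\|X-Y\|_\infty
 \le4b^2g\|X\|_1\cdot4b^2g\,[X]_\V.\qedhere
\]
\end{proof}

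\subsection{Polynomial-bond approximation}\label{app:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
If $D\le w$, take $\rho=P/r$. Otherwise use the normal form
\eqref{eq:normal}.

\medskip\noindent\emph{Step 1: one cut.}
Let $s=\lceil C_1L^{2/3}\rceil$ with a constant $C_1\ge1$. Then
$\log_24n\le L\le s^{3/2}$, so the space in Lemma~\ref{lem:heat} has
dimension at most $s^{3Cs}$. Apply Lemmas~\ref{lem:cheb}
and~\ref{lem:norms} with $X=P$ and $g=nd$. At each cut $j$ we obtain a
matrix $Y_j$ of Schmidt rank at most $\beta:=nd\,s^{3Cs}$ with
\[
 \|P-Y_j\|_2^2\le64\,(nd)^2s^{12Cs}\,2^{-\sqrt\gamma\,s^{3/2}}\,r
 \le\Bigl(\frac\xi{4n}\Bigr)^2r.
\]
The last inequality holds once $C_1=C_1(d,\gamma)$ is large, because
$s\log s=o(s^{3/2})$ and $s^{3/2}\ge C_1^{3/2}L$.

\medskip\noindent\emph{Step 2: all cuts.}
Let $Q_j$ be the Frobenius-orthogonal projection onto the matrices whose
left factors at cut $j$ lie in the span of those of $Y_j$. It acts only
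on sites $1,\dots,j$, and $\|P-Q_jP\|_2\le\|P-Y_j\|_2$. Put
$X=Q_1Q_2\cdots Q_{n-1}P$. Then
\[
 \|P-X\|_2\le\sum_j\|Q_1\cdots Q_{j-1}(P-Q_jP)\|_2\le\frac\xi4\sqrt r.
\]
After $Q_j$ is applied, the Schmidt rank at cut $j$ is at most $\beta$.
The maps $Q_{j-1},\dots,Q_1$ act to the left of that cut and cannot raise
it. Moving a cut into the interior of a merged block multiplies the rank
by at most $d^2$. Hence $X\in\MPO(d^2\beta)$ on the original chain.

\medskip\noindent\emph{Step 3: the state.}
The matrices $U=X/\|X\|_2$ and $V=P/\sqrt r$ have unit Frobenius norm,
and $\|U-V\|_2\le\xi/2$. So $\rho=UU^\top$ is a density operator with
\[
 \|\rho-P/r\|_1=\|(U-V)U^\top+V(U-V)^\top\|_1\le2\|U-V\|_2\le\xi.
\]
Its bond dimension is at most
$d^4\beta^2\le D^2\exp(O(L^{2/3}\log L))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:ground} with $\xi=\min\{1,2c\epsilon/(JD)\}$.
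Then $R=O(D^3/\xi)\le\poly(D,\epsilon^{-1})$. Since
$\|H\|_\infty\le JD$,
\[
 \tr(\rho H)=\lambda_{\min}+\tr\bigl((\rho-P/r)H\bigr)
 \le\lambda_{\min}+2c\epsilon.
\]
Lemma~\ref{lem:energy} gives the KL bound.
\end{proof}

\section{Finite Queries and Computational Hardness}\label{app:companions}

\begin{proof}[Proof of Corollary~\ref{cor:queries}]
We use the matrix Hoeffding inequality \citep[Theorem~1.3]{tropp2012}:
the mean of $m$ independent centered symmetric $N\times N$ matrices of
norm at most $M$ has norm at least $t$ with probability at most
$2Ne^{-mt^2/(8M^2)}$. Take $M=2J'$, $t=\eta/D$ and a union bound over the
$D$ terms. With probability at least $1-\delta$, we get
$\|\bar H-H\|_\infty\le\eta$.

On this event, Weyl's inequality shows that $\bar H-\lambda_{\min}I$ is
at least $\gamma_D-\eta$ on the range of $I-\bar P$. Moreover,
\[
 (\bar H-\lambda_{\min}I)(I-\bar P)P=(I-\bar P)(\bar H-H)P.
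\]
The two projectors have equal rank, so
$\|P-\bar P\|_\infty=\|(I-\bar P)P\|_\infty\le\eta/(\gamma_D-\eta)$.
Their difference has rank at most $2r$, so
$\|\bar\rho-P/r\|_1\le2\eta/(\gamma_D-\eta)\le c\epsilon/\Lambda$.

Take $\rho$ from Theorem~\ref{thm:ground} with
$\xi=\min\{1,c\epsilon/\Lambda\}$. Its bond dimension is polynomial
because $\Lambda\le2JD$. Both states have energy at most
$\lambda_{\min}+c\epsilon$, and Lemma~\ref{lem:energy} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $F$ be a Boolean formula in $n$ variables. Fix an integer
$M\ge6\epsilon+3$, and put $\chi(t)=\max\{0,|t|(1-|t|)\}$. On
$\R^n\times\R$, define
\[
 \tilde p(x,y)=\chi(y)\prod_{i=1}^n\chi(x_i)\cdot
 \begin{cases}
 F(\mathbf 1_{x_1>0},\dots,\mathbf 1_{x_n>0}),&y>0,\\
 2^{-n-M},&y\le0.
 \end{cases}
\]
This function is continuous because $\chi(0)=0$. It has finite positive
integral and can be evaluated exactly at rational points in polynomial
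time. Suppose $\KL(q\Vert p)<\epsilon$, and let $z$ be the
$q$-probability of the event $\{-1\le y\le0\}$.

If $F$ is unsatisfiable, then $p$ vanishes off this event, and finiteness
of the divergence forces $z=1$. If $F$ is satisfiable, the event has
$p$-probability at most $2^{-M}$, since the product of the $\chi$'s has
the same integral on every orthant. Data processing then gives
$\epsilon>(Mz-1)\log2$, so $z<1/3$. One marginal query with accuracy
$1/4$ therefore decides satisfiability.
\end{proof}

\end{document}
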